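# Long-time optimal cost of chaotic robotic manipulators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the least cost $J_T$ of the forces and torques that steer a manipulator with compact configuration manifold between two states in time $T$. The motors satisfy a Lie rank condition. The cost function is convex in the control, and asymptotically homogeneous of degree $p>1$ at zero control. When the free motion is Anosov on a band of energy levels, we prove that $T^{p-1}J_T$ converges for every pair of states in the band, and we compute the limit. It is governed by the most efficient invariant measure of each level. For full actuation and the covariant quadratic cost, classical averaging gives the correct limit between different energies if and only if the potential is constant. For this cost and no potential, ergodicity is enough to obtain the limit. The main step needs no hyperbolicity: in a band of regular energies, states of equal energy are joined by controls of size $o(1/T)$, unless the free motion has a hidden integral of bounded variation along the motors.

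## Introduction

The mass tensor of a manipulator is a Riemannian metric. It gives a coordinate-free measure $\frac12\int_0^T|F|^2\,dt$ of the effort of the forces and torques $F$, studied by Rojas Quintero *et al.* [26]. Dubois, Ramírez-de-Ávila and Rojas-Quintero [11] allow a general invariant cost and derive the covariant adjoint equation of Pontryagin's principle. This equation is a necessary condition. It does not tell how much an optimal motion costs, or which of its solutions are optimal. We address both questions for long durations and chaotic manipulators.

Recurrence and a rank condition give controllability by small controls, as in Lobry [21]. The published exact asymptotics of the cost that we know concern periodic free motions: see Bonnard and Caillau [7], Bombrun and Pomet [6], Ovseevich [24], and Ishii and Kumagai [18]. They are obtained by averaging. The theory of controlled fast variables [14] uses controls that act at order one on the fast motion. Here the controls have size $1/T$, while the final state and the final time are prescribed exactly.

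Our main result is simplest for full actuation and the covariant quadratic cost. Suppose that the free motion is Anosov on a band of levels of the energy $E$ above the maximum of the potential. For all states $x,y$ in the band,

$$\lim_{T\to\infty}T\,J_T(x,y)=\frac12\Big(\int_{E(x)}^{E(y)}\frac{de}{\sqrt{\kappa(e)}}\Big)^2,\qquad \kappa(e)=\max_\mu\int|\dot q|^2\,d\mu ,$$

where $\mu$ ranges over the invariant probability measures of the level $E=e$. Averaging would use the Liouville measure instead. Between different energies, it overestimates the cost for every nonconstant potential. We prove the corresponding law for general costs and fewer motors, under the hypotheses (C) and (H) below.

Several ideas come from elsewhere. Ott, Grebogi and Yorke [23] proposed holding a chaotic system on an unstable periodic orbit by small controls, and Hunt and Ott [16] looked for the best such orbit. The role of all invariant measures in uncontrolled slow–fast systems appears in Artstein and Vigodner [3] and in Kifer [19]. Isoperimetric growth of reachable sets is used by Burago, Ivanov and Novikov [8], and hypoelliptic De Giorgi estimates for weak noise by Bedrossian and Liss [4]. Our condition on eigenfunctions, and its use through Wiener's lemma, follow the work of Constantin, Kiselev, Ryzhik and Zlatoš [9] on linear diffusion.

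Section 1 sets the problem and Section 2 recalls the published results that we use. Section 3 estimates reachable sets. Section 4 shows when motion inside an energy level has negligible cost. Section 5 bounds the cost of changing the energy, and Section 6 gives the exact law. Section 7 describes the optimal motions for the covariant quadratic cost.

## 1) Manipulators, motors and cost functions

The configuration manifold $Q$ is compact, connected, without boundary, and of dimension $n\ge2$. The mass tensor $M$ and the potential $V$ are smooth. The motors are smooth vector fields $B_1,\dots,B_m$ on $Q$. For an integrable control $u$, the state $z=(q,\zeta)\in TQ$ satisfies

$$\frac{dq}{dt}=\zeta,\qquad \frac{D\zeta}{dt}+\operatorname{grad}V=F,\qquad F=\sum_a u_aB_a(q).$$

We write this system as $\dot z=X+\sum_a u_aY_a$, and denote by $\phi_t$ the flow of $X$. The fields $X$ and $Y_a$ preserve the Liouville volume. The volume of a set $A$ is written $|A|$. The energy $E=\frac12|\zeta|^2+V$ satisfies

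$$\dot E=\sum_a u_a\,Y_aE=M(F,\zeta).$$

We fix an interval $(e_-,e_+)\subset(\min V,\infty)$ of regular values of $E$, and the band $\Omega=\{e_-<E<e_+\}$. Each level $\Sigma_e=\{E=e\}$ is compact and carries its normalized Liouville measure $\Lambda_e$. The optimal cost is

$$J_T(x,y)=\inf\Big\{\int_0^T\gamma(z,u)\,dt\ :\ z(0)=x,\ z(T)=y\Big\}.$$

We use three hypotheses.

**(H)** The Lie algebra generated by the fields $(\operatorname{ad}X)^jY_a$, $j\ge0$, spans the tangent space at every point of $\Omega$.

**(C)** The function $\gamma\ge0$ is continuous and convex in $u$. For some $p>1$,

$$\gamma(z,u)=\tfrac1pN(z,u)^p+o(|u|^p)\qquad(u\to0),$$

locally uniformly in $z\in\Omega$. Here $N$ is continuous, positively homogeneous of degree one in $u$, and positive for $u\ne0$.

**(W)** There is no hidden integral in $\Omega$. A *hidden integral* is a bounded measurable function $f:\Omega\to\mathbb C$ with the following properties:

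- for some real $\lambda$ and every $t$, we have $f\circ\phi_t=e^{i\lambda t}f$ almost everywhere;
- the distributions $Y_af$ are Radon measures;
- $f$ is not almost everywhere equal to a function of $E$.

If the $B_a$ span $TQ$, then the fields $Y_a$ and $[X,Y_a]$ span, and (H) holds. Under (C), the function $N^p$ is convex in $u$, being a limit of rescalings of $\gamma$.

A partition of unity gives fields $B_a$ with $\sum_aB_a^iB_a^j=M^{ij}$. Then $|F|\le|u|$, with equality for $u_a=M(B_a,F)$. With these fields and $\gamma=\frac12|u|^2$, the number $J_T$ is the infimum of $\frac12\int|F|^2dt$ over all forces. We call this the *covariant case*.

Assume (H) and (C), and put $r=p/(p-1)$. The efficiency of the motors at the state $z$ is the continuous function

$$k(z)=\Big(\max_{N(z,u)\le1}\ \sum_a u_a\,Y_aE(z)\Big)^r.\tag{1}$$

In the covariant case, $k=|\zeta|^2$. We consider three means of $k$ on $\Sigma_e$:

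- $\bar\kappa(e)=\int k\,d\Lambda_e$;
- $\kappa_{\rm hyp}(e)$ is the supremum of $\bar\kappa(e)$ and of the time averages of $k$ on the hyperbolic periodic orbits of $\Sigma_e$;
- $\kappa(e)$ is the maximum of $\int k\,d\mu$ over the invariant probability measures on $\Sigma_e$.

The functions $Y_aE$ cannot all vanish identically on $\Sigma_e$, since all the brackets in (H) would then be tangent to $\Sigma_e$. Hence $0<\bar\kappa\le\kappa_{\rm hyp}\le\kappa$. The function $\bar\kappa$ is continuous. The function $\kappa$ is upper semicontinuous, because weak limits of invariant measures are invariant. The function $\kappa_{\rm hyp}$ is lower semicontinuous, because hyperbolic periodic orbits continue to nearby levels.

For $E(x)\le E(y)$ we set

$$D[\kappa]=\int_{E(x)}^{E(y)}\kappa(e)^{-1/r}\,de,\tag{2}$$

and likewise for the two other means. The case $E(x)>E(y)$ reduces to this one by time reversal. One replaces $Y_aE$ by $-Y_aE$ in (1) and exchanges the bounds in (2).

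## 2) Classical results

**Accessibility** (Krener [20]). Consider a bracket generating family of smooth vector fields on an open set. The set reached from a given point, by following these fields forward in time inside the open set, has nonempty interior.

**Subelliptic embedding** (Garofalo and Nhieu [15], with a partition of unity). Let $Z_0,\dots,Z_m$ be smooth bracket generating fields on a manifold with a smooth volume, and let $\mathcal K$ be compact. Consider the integrable functions $f$ supported in $\mathcal K$ whose derivatives $Z_jf$ are finite measures. Put $\|f\|_*=\|f\|_{L^1}+\sum_j|Z_jf|(\mathcal K)$. There are $\theta>0$ and $C$ such that

$$\|f\|_{L^{1+\theta}}\le C\|f\|_*.\tag{3}$$

Families bounded for $\|\cdot\|_*$ are relatively compact in $L^1$.

**Spectral decomposition** (von Neumann and Wiener, see [25]). For a flow preserving a finite measure, every $f\in L^2$ is an orthogonal sum $f_c+\sum_\lambda f_\lambda$. The projections commute with the flow, and

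$$f_\lambda=\lim_{j\to\infty}\frac1j\int_0^je^{i\lambda t}f\circ\phi_{-t}\,dt,\qquad f_\lambda\circ\phi_t=e^{i\lambda t}f_\lambda ,\tag{4}$$

$$\frac1j\sum_{l=0}^{j-1}|\langle f_c\circ\phi_{-l},g\rangle|\longrightarrow0\quad\text{for every }g\in L^2.\tag{5}$$

**Persistence** (Fenichel [13], see also [5]). A compact normally hyperbolic invariant manifold with boundary persists under $C^1$-small perturbations of the vector field. The new manifold is $C^1$-close to the old one, and trajectories can leave it only through its boundary.

**Anosov flows.** A smooth volume preserving Anosov flow on a compact connected manifold has the following properties.

- It is ergodic, and its measurable eigenfunctions agree almost everywhere with continuous ones [2].
- The measures carried by periodic orbits are dense among the invariant probability measures [27].
- If $k$ is smooth with maximal invariant mean $\kappa$, there is a continuous function $H$ such that [22]

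$$\int_0^tk\circ\phi_s\,ds\le\kappa t+H\circ\phi_t-H\qquad(t\ge0).\tag{6}$$

**Geodesic flows.** On a closed manifold with Anosov geodesic flow, a smooth function with zero integral over every closed geodesic is zero [10]. On a closed surface of negative Euler characteristic without conjugate points, the geodesic flow is topologically transitive [12].

## 3) Growth of the reachable sets

We assume (H). Fix a compact interval $K\subset(e_-,e_+)$. Choose $\delta_0>0$ so that the closed $3\delta_0$-neighbourhood $K_1$ of $K$ lies in $(e_-,e_+)$. For $e\in K$ and $0<\delta\le\delta_0$, put

$$U=\{|E-e|<3\delta\},\qquad U'=\{|E-e|\le2\delta\}.$$

Let $x\in U'$ and $0<\varepsilon\le1$. Let $A_t$ be the set of states reached from $x$ at the exact time $t$, with $|u|\le\varepsilon$ and without leaving $U$. The set $\mathcal A=\{(t,z):z\in A_t\}$ is $\sigma$-compact. Indeed, the trajectories of a given duration that stay in a given compact set form a compact family.

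Let $\chi$ be the indicator function of $\mathcal A$, and let $v(t)=|A_t|$. Since $\phi_s(A_t)\subset A_{t+s}$ for $s\ge0$, the function $v$ is nondecreasing. Finally put $Z=\partial_t+X$. By (H), the fields $Z,Y_1,\dots,Y_m$ are bracket generating on $\mathbb R\times U$.

**Proposition 1. Derivatives of the reachable set**

*On $(0,\infty)\times U$, the distributions $Z\chi$ and $Y_a\chi$ are measures, and*

$$\varepsilon|Y_a\chi|\le Z\chi,\qquad (Z\chi)\big((t_0,t_1)\times U\big)\le v(t_1)-v(t_0).$$

• Proof of Proposition 1.

The set $\mathcal A$ is forward invariant under the local flows of $Z\pm\varepsilon Y_a$. The forward difference quotients of $\chi$ along these flows are therefore nonnegative. In the limit, $Z\chi\pm\varepsilon Y_a\chi\ge0$ as distributions. This gives the first inequality.

Take smooth cut-offs $\vartheta(t)$ and $\beta(E)$ with values in $[0,1]$, compactly supported in $(t_0,t_1)$ and in $U$. Put $v_\beta(t)=\int_{A_t}\beta(E)$. Both $v_\beta$ and $v-v_\beta$ are nondecreasing, because the free flow preserves energy and volume. Hence

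$$\langle Z\chi,\vartheta\beta\rangle=-\int\vartheta'v_\beta\,dt\le v_\beta(t_1)-v_\beta(t_0)\le v(t_1)-v(t_0).$$

We let the cut-offs increase to $1$. $\square$

**Proposition 2. From a point to a fixed volume**

*For every $s>0$ there are $v_0,\varepsilon_0>0$ such that $v(s/\varepsilon)\ge v_0$ for all $x\in U'$ and all $\varepsilon\le\varepsilon_0$.*

• Proof of Proposition 2.

The constants below are independent of $x$ and $\varepsilon$. We may decrease $s$, and we take $\varepsilon\le s/2$. Since $|\dot E|\le C\varepsilon$, we may suppose that $A_t\subset\{|E-e|\le5\delta/2\}$ for $t\le s/\varepsilon$.

Let $0<h\le1$ and $t+h\le s/\varepsilon$. Take a cut-off $\vartheta$ supported in $(t,t+h)$, equal to $1$ on the middle third, with $\int|\vartheta'|=2$. We apply (3) to $\vartheta\chi$. The constant is uniform, because the fields are invariant under translations in time. Proposition 1 gives

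$$\big(h\,v(t)\big)^{1/(1+\theta)}\le C\Big(v(t)+\frac{v(t+h)-v(t)}{\varepsilon}\Big).\tag{7}$$

Put $\nu=(1+\theta)/\theta$ and $a_j=v(\frac12+2^{-j-1})$ for $j\ge0$. By (7),

$$a_{j+1}\le C_1\varepsilon^{-1-\theta}\,2^j\,a_j^{1+\theta}.$$

If $C_1\varepsilon^{-1-\theta}a_0^\theta\le2^{-1/\theta}$, induction gives $a_j\le2^{-j/\theta}a_0$, and therefore $v(\frac12)=0$. But accessibility for the fields $Z\pm\varepsilon Y_a$ in $(-\frac12,\frac12)\times U$ gives $v(\frac12)>0$. Hence

$$v(1)\ge c\,\varepsilon^\nu.\tag{8}$$

Now take $h=1$ in (7), and note that $1/(1+\theta)=1-1/\nu$. As long as $v(t)$ is below a small constant $v_*$, the term $Cv(t)$ can be absorbed. We obtain

$$v(t+1)\ge v(t)\big(1+c\,\varepsilon\,v(t)^{-1/\nu}\big).$$

For $t\ge1$, the quantity $\varepsilon v(t)^{-1/\nu}$ is bounded by (8). Consequently $v(t+1)^{1/\nu}\ge v(t)^{1/\nu}+c'\varepsilon$. It follows that $v(j)\ge\min\{v_*,(c''\varepsilon j)^\nu\}$ for the integers $1\le j\le s/\varepsilon$. The largest of them is at least $s/(2\varepsilon)$. $\square$

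## 4) Steering inside an energy level

The next proposition says that the reachable set fills $U$ at a speed which does not deteriorate as $U$ becomes thin.

**Proposition 3. Uniform growth in a thin band**

*Assume (H) and (W). There is $b>0$, independent of $e\in K$ and of $\delta\le\delta_0$, with the following property. Given $U$ and $v_0>0$, there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $x\in U'$ and $v_0\le v(t)\le|U|-v_0$, then*

$$v(t+j)\ge v(t)+b\,\varepsilon j\quad\text{for some integer }j\ge1.$$

• Proof of Proposition 3.

Consider the measure with density $\sum_a(Y_aE)^2$ with respect to the volume. Its image under $E$ has a smooth positive density $\sigma$ on $(e_-,e_+)$. We choose $b$ such that

$$b\sum_a\ \sup_{E^{-1}(K_1)}\frac{|Y_aE|}{\sigma(E)}\le\frac12.\tag{9}$$

Suppose that the conclusion fails for sequences $\varepsilon_i\to0$, $x_i$ and $t_i$. Let $\chi_i$ be the corresponding indicator functions, with time counted from $t_i$. By Proposition 1, for every integer $j\ge1$, the masses of $Z\chi_i$ and $|Y_a\chi_i|$ on $(0,j)\times U$ are at most $b\varepsilon_ij$ and $bj$ respectively.

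*The limit set.* By the subelliptic embedding, a subsequence converges in $L^1_{\rm loc}$ to an indicator function $\chi_\infty$. Since $|U|<\infty$, it converges in every $L^1((0,j)\times U)$. We have $Z\chi_\infty=0$. Thus $\chi_\infty(t,\cdot)=f\circ\phi_{-t}$ with $f=1_A$, and

$$v_0\le|A|\le|U|-v_0,\qquad |Y_a\chi_\infty|\big((0,j)\times U\big)\le bj.\tag{10}$$

*The continuous part of $f$ vanishes.* Call an integer $l\ge0$ good if

$$\sum_a|Y_a\chi_\infty|\big((l,l+1)\times U\big)\le2mb.$$

By (10), at least half of the integers in $[0,j)$ are good. By the subelliptic embedding and boundedness, the functions $\chi_\infty(l+\cdot,\cdot)$ with $l$ good form a relatively compact set in $L^2((0,1)\times U)$. Their mutual distances equal those of the functions $f\circ\phi_{-l}$ in $L^2(U)$. After projection, the functions $g_l=f_c\circ\phi_{-l}$ with $l$ good also form a relatively compact set.

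Suppose that $f_c\ne0$. Choose finitely many $g_{l'}$ such that every good $g_l$ is within distance $\|f_c\|$ of one of them. All these functions have norm $\|f_c\|$, so this one satisfies $\operatorname{Re}\langle g_l,g_{l'}\rangle\ge\frac12\|f_c\|^2$. This contradicts (5), summed over the finitely many $l'$. Hence $f_c=0$.

*The limit set is a union of energy levels.* By (4) and (10), we have $|f_\lambda|\le1$ and

$$\Big|\int f_\lambda\,Y_a\varphi\Big|\le b\sup|\varphi|\qquad\text{for }\varphi\in C_c^\infty(U).$$

So $Y_af_\lambda$ is a measure of mass at most $b$. We apply (W) to $\beta(E)f_\lambda$, for all cut-offs $\beta(E)$ supported in $U$. It shows that $f_\lambda$ is a function of $E$. In particular $f_\lambda$ is invariant, and so it vanishes for $\lambda\ne0$. Therefore $f=f_0=g(E)$ and $|Y_af|(U)\le b$.

*The contradiction.* For a test function $\varphi$ on $(e-3\delta,e+3\delta)$,

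$$-\int g\,\varphi'=\sum_a\Big\langle Y_a\big(g(E)\big),\ \frac{\varphi(E)}{\sigma(E)}\,Y_aE\Big\rangle .$$

For smooth $g$ this is the definition of $\sigma$, and the general case follows by approximation in $L^1$. By (9), the total variation of $g$ is at most $\frac12$. But $g$ takes only the values $0$ and $1$, and by (10) it is not almost everywhere constant. Its total variation is thus at least $1$. $\square$

**Theorem 1. Hidden integral or cheap steering**

*Assume (H) and (W), and let $K\subset(e_-,e_+)$ be a compact interval. There are $C,\delta_0>0$ and, for each $0<\delta\le\delta_0$, a time $T_\delta$ with the following property. Any two states $x,y$ with energies in $K$ and $|E(x)-E(y)|\le\delta$ are joined, in any prescribed time $T\ge T_\delta$, by a control satisfying*

$$\sup|u|\le\frac{C\delta}{T}.$$

*The motion stays in a fixed compact subset of $\Omega$. In particular, states of equal energy in $K$ are joined by controls of size $o(1/T)$, uniformly.*

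• Proof of Theorem 1.

We choose $e$ in a finite $\delta$-net of $K$, so that $x,y\in U'$. We have $|U|\le C_2\delta$ with $C_2$ independent of $e$ and $\delta$.

Proposition 2 applies with $s=\delta$, both forward from $x$ and backward from $y$. Let $v_0$ be a common lower bound for the two volumes at time $\delta/\varepsilon$.

From that time on, we apply Proposition 3 repeatedly to the forward set. A step of duration $j$ adds at least $b\varepsilon j$ to its volume. The volume therefore exceeds $|U|-v_0$ after an additional time of at most $C_2\delta/(b\varepsilon)$.

Put $C=2+C_2/b$ and $\varepsilon=C\delta/T$. For large $T$, the forward set at time $T-\delta/\varepsilon$ has volume greater than $|U|-v_0$. It must meet the set of states from which $y$ is reached in time $\delta/\varepsilon$. $\square$

Some hypothesis on the integrals is necessary. Suppose that a $C^1$ first integral $G$ on $TQ$ takes different values at $x$ and $y$. Since $|\dot G|\le C|u|$ on compact sets, no control of size $o(1/T)$ can join these states.

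## 5) Changing the energy with a general cost function

In this section we assume (H) and (C). The *occupation measure* of a motion is $\frac1T\int_0^T\delta_{z(t)}\,dt$.

**Proposition 4. Lower bound**

*Let $x,y\in\Omega$ with $E(x)<E(y)$. Consider a sequence of motions from $x$ to $y$ with $T\to\infty$ and $pT^{p-1}\int_0^T\gamma\,dt\to\ell^p<\infty$. Then $\ell\ge D[\kappa]$. If $\ell=D[\kappa]$, every weak limit $\mu$ of the occupation measures is an invariant probability measure on $\Omega$, and*

$$\int\frac{k}{\kappa(E)}\,d\mu=1.\tag{11}$$

• Proof of Proposition 4.

Choose a time interval $I_T$ on which the energy goes from $E(x)$ to $E(y)$ and stays between these values. Only the cost spent on $I_T$ will be used. Along a subsequence, $\mu_T=\frac1T\int_{I_T}\delta_{z(t)}dt$ converges to a measure $\mu$ of mass at most $1$.

Fix $\eta>0$. There is $\rho>0$ such that $N^p\le(1+\eta)p\gamma$ for $|u|\le\rho$ in the compact band considered. By convexity, $\gamma\ge c|u|$ there for $|u|\ge\rho$. Hence

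$$\int_{I_T\cap\{|u|>\rho\}}|u|\,dt\longrightarrow0.$$

By Hölder's inequality on the remaining set, $\int_{I_T}|u|\,dt$ is bounded. For a smooth function $\varphi$, the equation of motion then gives $\int X\varphi\,d\mu_T=O(1/T)$. So $\mu$ is invariant.

By (1), we have $\dot E\le k^{1/r}N(z,u)$. For a continuous function $g\ge0$, Hölder's inequality gives

$$\int_{E(x)}^{E(y)}g\,de=\int_{I_T}g(E)\dot E\,dt\le\Big((1+\eta)\,p\int_{I_T}\gamma\,dt\Big)^{1/p}\Big(T\int g(E)^rk\,d\mu_T\Big)^{1/r}+o(1).$$

We let $T\to\infty$, and then $\eta\to0$. Finally we let $g$ increase to the lower semicontinuous function $\kappa^{-1/r}$. This yields

$$D[\kappa]\le\ell\,\Big(\int\frac{k}{\kappa(E)}\,d\mu\Big)^{1/r}.$$

The conditional measures of $\mu$ on the energy levels are invariant. The last integral is therefore at most the mass of $\mu$, and $D[\kappa]\le\ell$.

If equality holds, we get (11) and $\mu$ has mass $1$. The length of $I_T$ is then $T-o(T)$, so $\mu$ is also the limit of the full occupation measures. $\square$

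**Proposition 5. Crossing a thin band**

*Let $e\in(e_-,e_+)$, $0<\kappa'<\kappa_{\rm hyp}(e)$ and $\eta>0$. For every sufficiently small $h>0$, and then every sufficiently large $T$, there is a motion of duration $T$ from some point of $\Sigma_e$ to some point of $\Sigma_{e+h}$ with*

$$pT^{p-1}\int_0^T\gamma\,dt\le\Big(\frac h{\kappa'}\Big)^p(\kappa'+3\eta).$$

• Proof of Proposition 5.

Let $\mu_0$ be either $\Lambda_e$ or the invariant probability on a hyperbolic periodic orbit of $\Sigma_e$, chosen with $\int k\,d\mu_0>\kappa'$. We may decrease $\eta$ so that $\int k\,d\mu_0>\kappa'+\eta$.

Near $\Sigma_e$ there is a smooth feedback $w(z)\in\mathbb R^m$ whose power $P=\sum_aw_aY_aE$ satisfies

$$P\ge0,\qquad P\ge k-\eta,\qquad N(z,w)^p\le k+\eta.\tag{12}$$

Indeed, near a point where $k=0$, we take $w=0$. At a point where $k>0$, a multiple of a maximizer in (1) satisfies $P=N^p=k$, and the same constant vector satisfies (12) nearby. The conditions (12) are convex in $w$, so a partition of unity glues these choices. We extend $w$ to $TQ$ by a cut-off in the energy, which keeps $P\ge0$.

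Put $\varepsilon=h/(\kappa'T)$, and let $\psi_t$ be the flow obtained with $u=\varepsilon w(z)$. Along this flow, $\dot E=\varepsilon P\ge0$. We claim that some trajectory goes from $\Sigma_e$ to $\Sigma_{e+h}$ in time at most $T$. Note that $\int P\,d\mu_0>\kappa'$.

Suppose first that $\mu_0=\Lambda_e$. Let $S=\{E\le e\}$ and $a(e)=\frac d{de}|\{E\le e\}|$. The flux formula gives

$$\frac d{dt}|\psi_t(S)|=\varepsilon\,a(e)\int P\,\operatorname{Jac}\psi_t\;d\Lambda_e .$$

For $t\le T$ the Jacobian is at least $\exp(-C\varepsilon T)=\exp(-Ch/\kappa')$. Thus

$$|\psi_T(S)|-|S|\ge a(e)\,h\,\exp(-Ch/\kappa')\,\frac1{\kappa'}\int P\,d\Lambda_e .$$

For small $h$, this exceeds $|\{e<E\le e+h\}|=a(e)h+o(h)$. So $\psi_T(S)$ is not contained in $\{E\le e+h\}$, which proves the claim.

Suppose now that $\mu_0$ is carried by a hyperbolic orbit $c$ of period $\tau$. This orbit continues to a compact cylinder of hyperbolic periodic orbits, with energies in some interval $[e-h_1,e+h_1]$. The cylinder is normally hyperbolic, since its tangent vectors grow at most linearly. For small $\varepsilon$ it persists for the flow $\psi_t$.

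Take $h<h_1/2$, and start at a point of energy $e$ on the perturbed cylinder. The trajectory cannot reach the boundary before its energy reaches $e+h$. Until then it stays within distance $O(h)+o(1)$ of $c$, as $T\to\infty$. Fix $\kappa''$ with $\kappa'<\kappa''<\int P\,d\mu_0$. By continuous dependence, for small $h$ and large $T$, the energy gains at least $\varepsilon\tau\kappa''$ on each time interval of length $\tau$ before the crossing. Since $\varepsilon\kappa''(T-\tau)>h$ for large $T$, the claim follows.

We follow the crossing trajectory, and then set $u=0$ until time $T$. On the crossing, (12) gives

$$\int N(z,w)^p\,dt\le\int(P+2\eta)\,dt\le\frac h\varepsilon+2\eta T=T(\kappa'+2\eta).$$

By (C), $p\int\gamma\,dt\le\varepsilon^pT(\kappa'+2\eta+o(1))$. This is the required estimate. $\square$

**Theorem 2. Long-time cost without hidden integrals**

*Assume (H), (C) and (W). For all $x,y\in\Omega$ with $E(x)\le E(y)$,*

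$$\frac1pD[\kappa]^p\le\liminf_{T\to\infty}T^{p-1}J_T(x,y)\le\limsup_{T\to\infty}T^{p-1}J_T(x,y)\le\frac1pD[\kappa_{\rm hyp}]^p.$$

*In particular, the limit exists if $\kappa_{\rm hyp}=\kappa$ at almost every energy between $E(x)$ and $E(y)$.*

• Proof of Theorem 2.

The lower bound follows from Proposition 4. For the upper bound, define

$$d(e,e')=\limsup_{T\to\infty}\Big(pT^{p-1}\sup_{z\in\Sigma_e,\ z'\in\Sigma_{e'}}J_T(z,z')\Big)^{1/p}.$$

Concatenating motions of durations $sT$ and $(1-s)T$ gives

$$d(e,e'')^p\le s^{1-p}d(e,e')^p+(1-s)^{1-p}d(e',e'')^p .$$

The infimum over $0<s<1$ is the triangle inequality for $d$. By Theorem 1 and (C), we have $d(e,e)=0$, and locally $d(e,e')\le C|e-e'|$.

The supremum in the definition of $d$ may be replaced by an infimum. Indeed, take any motion of duration $T$ between the two levels. By Theorem 1, we can change both of its endpoints inside their levels, in an additional time $sT$ and at a cost $o(T^{1-p})$. We then let $s\to0$.

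Proposition 5, with $\eta\to0$ and $\kappa'\to\kappa_{\rm hyp}(e)$, now gives

$$\limsup_{h\downarrow0}\frac{d(e,e+h)}h\le\kappa_{\rm hyp}(e)^{-1/r}.$$

The function $e\mapsto d(E(x),e)$ is locally Lipschitz and vanishes at $E(x)$. By the triangle inequality, its derivative is at most $\kappa_{\rm hyp}^{-1/r}$ almost everywhere. We integrate from $E(x)$ to $E(y)$. $\square$

## 6) Exact law for chaotic manipulators

We call $\Omega$ an *Anosov band* if $e_-\ge\max V$ and the free flow is Anosov on each of its levels. Above $\max V$ the levels are connected, and the free flow is a time change of the geodesic flow of the Jacobi metric $2(e-V)M$.

The Anosov property is open and invariant under time changes. Hence, if the geodesic flow of $M$ is Anosov, all sufficiently high energies form an Anosov band, whatever the potential. This applies to negatively curved mass tensors, and to the triple linkage for the parameters of Hunt and MacKay [17].

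**Proposition 6. Absence of hidden integrals**

*Hypothesis (W) holds in each of the following cases.*

*(a) $\Omega$ is an Anosov band.*

*(b) $V=0$ and the geodesic flow is ergodic on the unit tangent bundle.*

*(c) $V=0$, the $B_a$ span $TQ$, and $(Q,M)$ is a surface of negative Euler characteristic without conjugate points.*

• Proof of Proposition 6.

Let $f$ satisfy the first two conditions in the definition of a hidden integral. By Fubini's theorem, it satisfies the eigenfunction equation on almost every level.

(a) Consider such a level on which $f\ne0$. There $f$ is continuous and of constant modulus, which we normalize to $1$. Write $f=f_1e^{i\varphi}$, with $f_1$ smooth of modulus $1$ and $\varphi$ real and continuous. The form $\alpha=df_1/(if_1)$ is closed, and

$$\lambda t=\int_0^t\alpha(X)\circ\phi_s\,ds+\varphi\circ\phi_t-\varphi .$$

Thus $\lambda=\int\alpha(X)\,d\Lambda_e$. This is a constant multiple of $\int_{\Sigma_e}\alpha\wedge\omega^{n-1}$, where $\omega$ is the symplectic form. Since $\omega$ is exact and $n\ge2$, Stokes' formula gives $\lambda=0$. By ergodicity, $f$ is constant on the level.

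(b) The restriction of $f$ to the speed $s$ satisfies the eigenfunction equation of the unit speed flow with frequency $\lambda/s$. This flow has at most countably many eigenfrequencies. So $f=0$ almost everywhere if $\lambda\ne0$. If $\lambda=0$, ergodicity shows that $f$ is a function of $E$.

(c) As in (b), we may suppose that $\lambda=0$, and also that $f$ is real. By invariance, the derivatives of $f$ along the fields $\phi_t^*Y_a$ are measures. Near any point, these fields and the $Y_a$ span the tangent space for small $t\ne0$. So $f$ has locally bounded variation. We use slicing and the coarea formula for such functions [1]. In particular, the restriction of $f$ to almost every level has bounded variation.

Geodesics of the universal cover are minimizing, so its geodesic flow is free and proper. The orbits form a connected Hausdorff surface $\mathcal G$ with an area form, which the deck transformations preserve. Suppose that $f$ is not a function of $E$. The coarea formula then gives a set $A\subset\mathcal G$ of locally finite perimeter, invariant under the deck transformations, such that $A$ and its complement have positive area.

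Choose a density point of $A$ and a density point of its complement. Let $\Delta_s$ and $\Delta_s'$ be the open discs of radius $s$ about them, in area preserving charts. By differentiation of measures, we may choose the points so that the perimeter of $A$ in these discs is $O(s^2)$.

By slicing in polar coordinates, for all $s\in(\rho/2,\rho)$ outside a set of measure $o(\rho)$, almost all of $\partial\Delta_s$ lies in $A$ and almost all of $\partial\Delta'_s$ lies outside $A$. Fix a small $\rho$, and let $R$ be a Borel set of such radii with positive measure. Let $\mathcal R$ and $\mathcal R'$ be the unions of the corresponding circles.

By topological transitivity, some deck transformation $\Theta$ makes $\Theta\Delta_{\rho/2}$ meet $\Delta'_{\rho/2}$. We claim that $\Theta\partial\Delta_s$ meets $\partial\Delta'_s$ for $s\in R$. The two discs overlap and have equal areas, so neither contains the closure of the other. If their boundaries were disjoint, each boundary would thus lie in the other disc. The union of the discs would then be open and compact, hence equal to $\mathcal G$. This is impossible for small $\rho$.

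Let $s\in R$ be a density point of $R$. Consider the radial coordinate of the second chart along $\Theta\partial\Delta_s$, near a meeting point. Either it is constantly $s$, or its range contains an interval with endpoint $s$, which meets $R$ in positive measure. This coordinate is Lipschitz along the curve. In both cases, a part of $\Theta\partial\Delta_s$ of positive length lies in $\mathcal R'$.

By Fubini's theorem, $\Theta\mathcal R\cap\mathcal R'$ has positive area. Up to null sets, it lies both in $A$ and outside $A$. This is a contradiction. $\square$

**Theorem 3. Exact long-time cost**

*(i) Let $\Omega$ be an Anosov band, and assume (H) and (C). For all $x,y\in\Omega$ with $E(x)\le E(y)$,*

$$\lim_{T\to\infty}T^{p-1}J_T(x,y)=\frac1p\Big(\int_{E(x)}^{E(y)}\kappa(e)^{-(p-1)/p}\,de\Big)^p.\tag{13}$$

*(ii) Consider the covariant case with $V=0$. Suppose that the geodesic flow is ergodic, or that $(Q,M)$ is a surface of negative Euler characteristic without conjugate points. For all states $x=(q_0,\zeta_0)$ and $y=(q_1,\zeta_1)$ with nonzero velocities,*

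$$\lim_{T\to\infty}T\,J_T(x,y)=\frac12\big(|\zeta_1|-|\zeta_0|\big)^2.$$

• Proof of Theorem 3.

In both cases Proposition 6 gives (W), so Theorem 2 applies. In case (i), periodic orbits are hyperbolic and their measures are dense. Thus $\kappa_{\rm hyp}=\kappa$. In case (ii), we take $\Omega=\{E>0\}$. Then $k=2E$, so the three means equal $2e$, and $\sqrt{2e}$ is a primitive of $(2e)^{-1/2}$. $\square$

The functional in (ii) is the one that defines Riemannian cubics.

## 7) Optimal motions for the covariant quadratic cost

We consider the covariant case on an Anosov band. The function $\kappa=\kappa_{\rm hyp}$ is both upper and lower semicontinuous, hence continuous. The arc length of the Jacobi metric along a free motion is $|\zeta|^2dt$. Therefore

$$\kappa(e)=\sup_c\frac{L(c)}{\tau(c)},$$

where $c$ ranges over the periodic motions of energy $e$, with Jacobi length $L(c)$ and period $\tau(c)$.

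Averaging over the ergodic energy levels predicts the constant $\frac12D[\bar\kappa]^2$ instead of $\frac12D[\kappa]^2$. A family of motions from $x$ to $y$ is *asymptotically optimal* if its cost is $J_T(x,y)+o(1/T)$.

**Theorem 4. Failure of averaging and form of the optimal force**

*Consider the covariant case on an Anosov band. Let $x,y\in\Omega$ with $E(x)<E(y)$, and put $D=D[\kappa]$.*

*(i) We have $D=D[\bar\kappa]$ if $V$ is constant, and $D<D[\bar\kappa]$ otherwise.*

*(ii) Along every asymptotically optimal family,*

$$\frac1T\int_0^T\Big|\,T\,F-\frac{D}{\sqrt{\kappa(E)}}\,\zeta\,\Big|^2dt\longrightarrow0.\tag{14}$$

*(iii) If $V$ is not constant, every weak limit of the occupation measures of such a family is singular with respect to the Liouville volume.*

• Proof of Theorem 4.

(i) If $V$ is constant, then $k=2(E-V)$ is constant on each level, and $\kappa=\bar\kappa$.

Conversely, suppose that $\kappa(e)=\bar\kappa(e)$ at one energy. The difference between the two sides of (6) is continuous and nonnegative, and has zero integral for $\Lambda_e$. It therefore vanishes. So $\int_c(k-\kappa(e))\,dt=0$ on every periodic orbit $c$. This means that the function

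$$1-\frac{\kappa(e)}{2(e-V)}$$

on $Q$ has zero integral over every closed geodesic of the Jacobi metric. By [10] it is zero, and $V$ is constant. For a nonconstant potential, we thus have $\kappa>\bar\kappa$ at every energy of the band.

(ii) By Theorem 3, $T\int_0^T|u|^2dt\to D^2$. The proof of Proposition 4 gives $\liminf T\int_{I_T}|u|^2dt\ge D^2$. By the Cauchy–Schwarz inequality, the integral of $|u|$ outside $I_T$ tends to zero. Hence the energy stays within $o(1)$ of $[E(x),E(y)]$, and the integrand of (14) is defined for large $T$.

Since $|F|\le|u|$ and $M(F,\zeta)=\dot E$, the left side of (14) is at most

$$T\int_0^T|u|^2dt-2D\int_0^T\frac{\dot E}{\sqrt{\kappa(E)}}\,dt+\frac{D^2}T\int_0^T\frac{k}{\kappa(E)}\,dt .$$

The first term tends to $D^2$, and the second equals $-2D^2$. The third tends to $D^2$, by (11) and the continuity of $\kappa$.

(iii) Let $\mu$ be such a limit, and let $k^*$ be the Birkhoff average of $k$ along the free flow. Wherever it exists, $k^*\le\kappa(E)$. By (11), $k^*=\kappa(E)$ almost everywhere for $\mu$. By ergodicity of the levels and the proof of (i), $k^*=\bar\kappa(E)<\kappa(E)$ almost everywhere for the volume. $\square$

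## Conclusion

For the covariant quadratic cost, the adjoint variable of [11] equals the force and solves a Jacobi equation. Along a free motion, the velocity is a solution of this equation. Theorem 4 shows that, between different energies of an Anosov band, optimality selects this solution at leading order. The force is a slowly varying multiple of the velocity, of size $1/T$, up to a remainder of size $o(1/T)$ in quadratic mean. With a nonconstant potential, the optimal motion also concentrates on the exceptional free motions of largest mean kinetic energy.

For a general cost satisfying (C) and motors satisfying (H), the law (13) keeps the same form on an Anosov band. The cost function and the motors enter only through the exponent $p$ and the function $k$. The end states enter only through their energies.

These results have limits. We give no rate of convergence, and (C) excludes costs that do not vanish with the control. We do not prove an exact law for a phase space that mixes chaotic and regular motions, as is expected for the double pendulum under gravity. The lower bound of Proposition 4 still applies there, on bands of regular energies. Theorem 1 shows that, under (H), any obstruction to cheap steering inside the levels of such a band comes with a hidden integral.
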